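# Normal approximation and estimation of misclassification probability for the Euclidean distance-based classifier with exponentially many classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyodo, Yamada and Furukawa (2015) proved joint asymptotic normality of the Euclidean discriminant functions for a fixed number of classes. We let the number $q+1$ of classes grow. Let $N$ be the smallest sample size, $r$ an effective rank of the covariance matrices, and $L=\log(8q)$. We assume comparable sample sizes, comparable covariance traces, and a bound on the variances along the mean differences. For linear models with independent sub-Gaussian coordinates, we show that the normal approximation of the misclassification probability has error at most a constant times
$$L^{3/2}/r+L/\sqrt{Nr}+L\omega ,$$
uniformly in the cut-off points. Here $\omega$ measures the largest coordinate of the mean differences, and the last term can be dropped for normal populations. Examples show that none of the three resulting restrictions on $q$ can be relaxed. In particular, the approximation is uniformly valid over normal populations satisfying our assumptions exactly when $\log q=o(\min\{r^{2/3},\sqrt{Nr}\})$. Under fourth moments we obtain a bound, polynomial in $q$, which contains the earlier theorem. Finally, in the sub-Gaussian model, a plug-in estimator of the misclassification probability is consistent when $L(\omega+N^{-1/2}+r^{-1/2})\to0$.

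*Key words and phrases:* Berry–Esseen bound, Euclidean distance-based classifier, high-dimensional data, many classes, probability of misclassification.

## 1 Introduction

We consider the assignment of a $p$-dimensional observation $x$ to one of the populations $\Pi_0,\dots,\Pi_q$, labelled so that $x$ comes from $\Pi_0$. The observation and the training samples follow the model
$$x=\mu_0+\Gamma_0z,\qquad x_j^{(h)}=\mu_h+\Gamma_hz_j^{(h)}\quad(j=1,\dots,N_h,\ h=0,\dots,q).$$
The matrices $\Gamma_h$ need not be square, and $\Sigma_h=\Gamma_h\Gamma_h'$. The vectors $z,z_j^{(h)}$ are independent, identically distributed within each population, and have mean zero and identity covariance. Fix $K\ge1$. We use three conditions, each imposed on every such vector $\zeta$.

**(C1)** $\mathrm E\zeta_i^4\le K$, $\mathrm E\zeta_i^2\zeta_k^2=1$ for $i\ne k$, and $\mathrm E\zeta_i\zeta_k\zeta_l\zeta_n=0$ for $i\notin\{k,l,n\}$.

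**(C2)** The coordinates are independent and $\mathrm E\zeta_i^4\le K$.

**(C3)** The coordinates are independent and $\mathrm Ee^{s\zeta_i}\le e^{Ks^2/2}$ for all real $s$.

With sample means $\bar x_h$ and sample covariance matrices $S_h$, the discriminant functions of Aoshima and Yata (2014) are
$$W_h=|x-\bar x_h|^2-|x-\bar x_0|^2-\frac{\operatorname{tr}S_h}{N_h}+\frac{\operatorname{tr}S_0}{N_0}\qquad(h=1,\dots,q).$$
For cut-off points $c=(c_1,\dots,c_q)$, the misclassification probability is
$$e(c)=1-\Pr(W_h>c_h,\ h=1,\dots,q).$$

Aoshima and Yata (2014) established asymptotic normality of a single $W_h$. For two classes, estimators of the error were studied by Watanabe et al. (2014) and Yamada et al. (2015). Hyodo, Yamada and Furukawa (2015), henceforth HYF, proved joint asymptotic normality of $(W_1,\dots,W_q)$ under (C1) or (C2), and deduced a consistent estimator of $e(c)$. Theirs is the work closest to ours. It keeps $q$ fixed and gives no rate. Later papers treat a related $U$-classifier (Ahmad and Pavlenko (2018)) and strongly spiked covariances (Aoshima and Yata (2019)). Abramovich and Pensky (2019) allow many normal classes, but study conditions for accurate classification rather than approximation of the error.

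When $q$ grows, the problem is a high-dimensional central limit problem. For sums of independent vectors, this theory began with Chernozhukov et al. (2013), and sharp rates are given by Chernozhukov et al. (2026). The $W_h$ are quadratic statistics, for which general results are due to Koike (2019) and Imai and Koike (2025). For normal populations with equal means and $\Sigma_h=I_r$, the condition in Koike (2019, Proposition 2.5) requires $\log q=o(r^{1/6})$.

In this paper we determine how many classes the normal approximation tolerates. For normal populations satisfying (A0)–(A2) below, the exact range is $\log q=o(\min\{r^{2/3},\sqrt{Nr}\})$. It contains $\log q=o(r^{1/2})$ even with two observations per class. The proof rests on two features of the classifier: the distances to the classes are independent given $x$, and the distance to $\Pi_0$ enters every $W_h$. That a common factor improves the dependence on dimension was observed for sums by Koike (2021).

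Section 2 gives the error bounds, and Section 3 treats estimation. Section 4 shows that the range of $q$ is sharp. Section 5 contains concluding remarks, and the Appendix contains three lemmas.

## 2 Normal approximation of the Euclidean distance-based classifier

We write $|a|_k$ for the $\ell_k$ norm, $|a|=|a|_2$, and $\|B\|$ and $\|B\|_F$ for the operator and Frobenius norms. For a random variable, $\|Y\|_s=(\mathrm E|Y|^s)^{1/s}$. The variables $Z,Z_0,Z_1,\dots$ are independent standard normal, with density $\phi$ and distribution function $\Phi$. Constants $C,C_0,C_1$ depend only on $K$.

Put $\delta_h=\mu_0-\mu_h$, $\Delta_h=|\delta_h|^2$, $N=\min_hN_h$, $L=\log(8q)$, $\beta=\sqrt L$, and
$$r=\frac{\operatorname{tr}\Sigma_0^2}{\max_h\|\Sigma_h\|^2},\qquad \sigma^2=\frac{\operatorname{tr}\Sigma_0^2}{N},\qquad \kappa=\frac1{\sqrt{Nr}},\qquad \omega=\max_h\frac{\max\{|\Gamma_0'\delta_h|_\infty,|\Gamma_h'\delta_h|_\infty\}}{\sigma}.$$
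We assume, for all $h$,

**(A0)** $2\le N_h\le KN$,

**(A1)** $\operatorname{tr}\Sigma_h^2\le K\operatorname{tr}\Sigma_0^2$ and $\operatorname{tr}\Sigma_0\Sigma_h\ge K^{-1}\operatorname{tr}\Sigma_0^2>0$,

**(A2)** $\delta_h'(\Sigma_0+\Sigma_h)\delta_h\le K\sigma^2$.

Each of the two asymptotic frameworks of HYF implies these conditions for some $K$, together with $N,r\to\infty$.

The vector $(W_h)$ has mean $(\Delta_h)$ and covariances
$$4\delta_h'\Sigma_0\delta_k+\sigma^2(\bar v_0+\bar v_h1_{\{h=k\}}),\qquad \sigma^2\bar v_h=\frac{4(\operatorname{tr}\Sigma_0\Sigma_h+\delta_h'\Sigma_h\delta_h)}{N_h}+\frac{2\operatorname{tr}\Sigma_h^2}{N_h(N_h-1)}.$$
Note that $1/C\le\bar v_h\le C$. Let $e^*(c)$ be defined like $e(c)$, with $(W_h)$ replaced by the normal vector with this mean and covariance. Put
$$\mathcal D=\sup_{c\in\mathbb R^q}|e(c)-e^*(c)|.$$

**Theorem 2.1.** *Under (C3) and (A0)–(A2),*
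$$\mathcal D\le C\Big(\frac{L^{3/2}}{r}+\frac{L}{\sqrt{Nr}}+L\omega\Big).$$
*For normal populations the term $L\omega$ can be omitted.*

**Proof.** Rescale so that $\max_h\|\Sigma_h\|=1$. Then $\sigma^2=r/N$ and $\kappa=1/(N\sigma)$. Let $y=x-\mu_0$, $y_j^{(h)}=x_j^{(h)}-\mu_h$, $u_h=\bar x_h-\mu_h$, and
$$U_h=\frac{\sum_{j\ne k}y_j^{(h)\prime}y_k^{(h)}}{N_h(N_h-1)},\qquad X_h=\frac{2(y+\delta_h)'u_h-U_h}{\sigma},\qquad m_h=-\frac{2\delta_h'y}{\sigma}.$$
Since $U_h=|u_h|^2-\operatorname{tr}S_h/N_h$, we have $W_h=\Delta_h+\sigma(X_0-X_h-m_h)$. With $t_h=(\Delta_h-c_h)/\sigma$,
$$1-e(c)=\Pr\Big(\max_{h\ge1}(m_h-t_h+X_h)<X_0\Big).\tag{2.1}$$
Given $z$, the variables $X_0,\dots,X_q$ are independent and centered, with variances
$$v_h=\bar v_h+l_h'z+z'H_hz-\operatorname{tr}H_h .$$
Here $l_h=8\Gamma_0'\Sigma_h\delta_h/(N_h\sigma^2)$, $H_h=4M_h'M_h/(N_h\sigma^2)$ and $M_h=\Gamma_h'\Gamma_0$. The assumptions give
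$$\|M_h\|\le1,\quad\|M_h\|_F^2\le Cr,\quad|l_h|\le C\kappa,\quad\|H_h\|\le4/r,\quad\operatorname{tr}H_h\le C.\tag{2.2}$$

Fix a smooth positive function $\chi$, depending only on $K$, which is constant near $\pm\infty$ and is the identity on all the intervals $[\bar v_h/2,3\bar v_h/2]$. For $m\in\mathbb R^q$ and $v\in\mathbb R^{q+1}$ define
$$f(m,v)=\Pr\Big(\max_{h\ge1}\big(m_h+\sqrt{\chi(v_h)}Z_h\big)<\sqrt{\chi(v_0)}Z_0\Big),\qquad F(\beta m,\beta^2v)=f(m,v).\tag{2.3}$$
Then $1-e^*(c)=\mathrm Ef(\tilde m-t,\bar v)$, where $\tilde m$ is centered normal with the covariance of $m$, independent of the data.

As $\mathcal D\le1$, we may assume for a large $C_0$ that
$$L(\kappa+\omega)+L^{3/2}/r\le1/C_0.\tag{2.4}$$
In particular $r$ is large.

*Step 1: the training samples.* We show that
$$|1-e(c)-\mathrm Ef(m-t,v)|\le C\{L(\kappa+\omega)+1/r\}.\tag{2.5}$$
Let $s=\min\{r^{2/3},1/\kappa\}$, so that $s\ge\max\{2L,\sqrt r\}$. Lemma A.1, with $k=3$ and $k=s$ in part (ii), gives
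$$\big\||M_hz|_3\big\|_s\le Cr^{1/3},\qquad\big\||M_hz|_\infty\big\|_s\le C\sqrt s,\qquad\|v_h-\bar v_h\|_s\le Cr^{-1/6}.$$
By Markov's inequality there is an event $\mathcal E$, determined by $z$, with $\Pr(\mathcal E^c)\le3(q+1)e^{-s}\le C/r$, on which for all $h$
$$|M_hz|_3^3\le Cr,\qquad|M_hz|_\infty^2\le C/\kappa,\qquad|v_h-\bar v_h|\le\bar v_h/2.$$

Condition on $z$ in $\mathcal E$. Then $X_h=a'\zeta+\zeta'A\zeta$, where $\zeta$ stacks the $z_j^{(h)}$, the vector $a$ stacks $N_h$ copies of $2(M_hz+\Gamma_h'\delta_h)/(N_h\sigma)$, and
$$A=-\frac{(\mathbf 1\mathbf 1'-I)\otimes\Gamma_h'\Gamma_h}{N_h(N_h-1)\sigma}.$$
This matrix has zero diagonal, and $\|A\|\le\kappa$. Moreover
$$|a|_3^3\le\frac{C(r+\omega\sigma^3)}{N^2\sigma^3}\le C(\kappa+\omega),\qquad|a|_\infty^2\le C(\kappa+\omega).$$

For $h=0$ we have $\mathrm E|a|_4^4\le Cr/(N^3\sigma^4)=C\kappa^2$. By Lemma A.2(i), replacing $X_0$ by $\sqrt{v_0}Z_0$ in (2.1) therefore costs $C\kappa$ after integration over $\mathcal E$.

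Let $Y$ be the maximum in (2.1), and let $\tilde Y$ be the same maximum with $\sqrt{v_h}Z_h$ in place of $X_h$. Lemma A.2(ii) applies to each $X_h/\sqrt{v_h}$ with $\tau=C(\kappa+\omega)$. Because
$$(\max\{x_1,x_2\}-u)_+=(x_2-u)_++(x_1-\max\{x_2,u\})_+,$$
we can use it to replace the $X_h$ one at a time by $\sqrt{v_h}(Z_h\pm C\tau L)$, obtaining upper and lower bounds. Thus
$$\sup_u\big|\mathrm E[(Y-u)_+\mid z]-\mathrm E[(\tilde Y-u)_+\mid z]\big|\le C\tau L+Cq\tau e^{-L}\le C\tau L.$$
If $\phi_0$ is the $\mathcal N(0,v_0)$ density, then $\Phi(Y/\sqrt{v_0})=\int(Y-u)_+\phi_0'(u)\,du$ and $\int|\phi_0'|\le C$. This proves (2.5).

*Step 2: the observation $x$.* We adapt the interpolation with stable weights of Chernozhukov et al. (2013). Put $Q=(\beta m,\beta^2(v-\bar v))$ and $\tilde Q=(\beta\tilde m,0)$. Each coordinate has the form $Q_k=a_k'z+z'B_kz-\operatorname{tr}B_k$, and there are two kinds.

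- Mean coordinates have $B_k=0$, $|a_k|\le C\beta$ and $|a_k|_\infty\le2\beta\omega$.
- Variance coordinates have, by (2.2), $|a_k|\le CL\kappa$, $B_k\ge0$, $\|B_k\|\le CL/r$ and $\operatorname{tr}B_k\le CL$. Hence $\|B_k\|_F^2\le CL^2/r$.

Let $d_{ki}$ be the diagonal entries of $B_k$ and $B_k^\circ$ its off-diagonal part. Put
$$g_{ki}=|a_{ki}|+|(B_k^\circ z)_i|+d_{ki},\qquad g_i=\max_kg_{ki},\qquad g=\max_ig_i .$$
Note that $g_{ki}$ does not involve $z_i$. Lemma A.1 with moments of order $4L$, together with (A.1), gives
$$\Big\|\max_{k\ \text{variance}}\sum_ig_{ki}^2\Big\|_2\le\frac{CL^2}r,\qquad\mathrm E\max_{k,l}|a_k'B_l^\circ z|\le\frac{CL^2}r.\tag{2.6}$$
Lemma A.1(iii) with $\lambda=r^2/(CL^2)$ gives $\mathrm E\exp(\lambda\max_k|B_k^\circ z|_\infty^2)\le Cqr$. By (2.4), $\lambda$ is large and $\log(Cqr)/\lambda\le C$. So for any given constant $C_1$, Jensen's inequality yields, when $C_0$ is large enough,
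$$\mathrm Ee^{C_1g^2}\le C.\tag{2.7}$$

For $0\le\alpha\le1$ let $\xi_\alpha=(-\beta t,\beta^2\bar v)+\sqrt\alpha\,Q+\sqrt{1-\alpha}\,\tilde Q$. Then $\mathrm EF(\xi_0)=1-e^*(c)$ and $\mathrm EF(\xi_1)=\mathrm Ef(m-t,v)$. With $\tilde T=\operatorname{Cov}(\tilde Q)$, Gaussian integration by parts gives
$$2\frac d{d\alpha}\mathrm EF(\xi_\alpha)=\alpha^{-1/2}\sum_k\mathrm E[Q_k\partial_kF(\xi_\alpha)]-\sum_{k,l}\tilde T_{kl}\mathrm E\,\partial_{kl}F(\xi_\alpha).$$
Define
$$P_{ki}=(a_k+B_k^\circ z)_iz_i+d_{ki}(z_i^2-1),\qquad R_{ki}=(a_k+2B_k^\circ z)_iz_i+d_{ki}z_i^2,$$
and $R_i=(R_{ki})_k$. Let $\mathrm E_i$ denote integration over $z_i$ alone. Then $Q_k=\sum_iP_{ki}$ and $\mathrm E_iP_{ki}=0$, while $\xi^{(i)}=\xi_\alpha-\sqrt\alpha R_i$ does not involve $z_i$.

We have $|P_{ki}|,|R_{ki}|\le2g_{ki}(1+z_i^2)$ and $|R_i|_\infty\le2g_i|z_i|+C(L/r)z_i^2$. As $L/r$ is small,
$$\mathrm E_i\big[(1+z_i^2)^3e^{C|R_i|_\infty}\big]\le Ce^{Cg_i^2}.$$
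For the weights $w$ of Lemma A.3, stability and Jensen's inequality then give
$$w(\xi^{(i)})\le\mathrm E_ie^{C|R_i|_\infty}\cdot\mathrm E_iw(\xi_\alpha)\le Ce^{Cg_i^2}\mathrm E_iw(\xi_\alpha).$$
Expand $\partial_kF$ to first order around $\xi^{(i)}$, and then replace $\partial_{kl}F(\xi^{(i)})$ by $\mathrm E_i\partial_{kl}F(\xi_\alpha)$. Both remainders involve third derivatives, so
$$\Big|\alpha^{-1/2}\mathrm E_i[P_{ki}\partial_kF(\xi_\alpha)]-\sum_l\mathrm E_i[P_{ki}R_{li}]\,\mathrm E_i\partial_{kl}F(\xi_\alpha)\Big|\le\frac C\beta e^{Cg_i^2}\sum_{l,n}g_{ki}g_{li}g_{ni}\,\mathrm E_iw_{kln}(\xi_\alpha).$$
Put $T_{kl}=\sum_i\mathrm E_i[P_{ki}R_{li}]$. Take expectations and sum over $k$ and $i$. Hölder's inequality in $i$ and $\sum w\le C$ give
$$\Big|\frac d{d\alpha}\mathrm EF(\xi_\alpha)\Big|\le\frac C\beta\Big\{\mathrm E\max_{k,l}|T_{kl}-\tilde T_{kl}|+\mathrm E\Big[e^{Cg^2}\max_k\sum_ig_{ki}^3\Big]\Big\}.\tag{2.8}$$

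For two mean coordinates, $T_{kl}=a_k'a_l=\tilde T_{kl}$. In all other cases $\tilde T_{kl}=0$. For two variance coordinates, $|T_{kl}|\le C\sum_ig_{ki}g_{li}$. For a mean coordinate $k$ and a variance coordinate $l$,
$$|T_{kl}|+|T_{lk}|\le C\big(|a_k'a_l|+|a_k'B_l^\circ z|+|a_k|_\infty\operatorname{tr}B_l\big)\le C\beta^3(\kappa+\omega)+C|a_k'B_l^\circ z|.$$
Finally, $\sum_ig_{ki}^3$ is at most $C\beta^3\omega$ for a mean coordinate, and at most $g\sum_ig_{ki}^2$ for a variance coordinate. By (2.6), (2.7) and the Cauchy–Schwarz inequality, the braces in (2.8) are at most $C\{L^2/r+\beta^3(\kappa+\omega)\}$. Integrating over $\alpha$ and adding (2.5) proves the bound.

For normal populations, replace $\Gamma_h$ by $n^{-1/2}(\Gamma_h,\dots,\Gamma_h)$ with $n$ blocks. This preserves the model and divides $\omega$ by $\sqrt n$. Now let $n\to\infty$. □

Together with Theorem 4.1(i) below, this identifies the admissible number of classes.

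**Corollary 2.1.** *Fix $K\ge2$, and let $(N,r,q)$ be a sequence of integer triples with $N\ge2$, $q\ge1$, $r$ even and $r\to\infty$. The supremum of $\mathcal D$ over normal populations with these parameters satisfying (A0)–(A2) tends to zero if and only if*
$$\log q=o\big(\min\{r^{2/3},\sqrt{Nr}\}\big).$$

The next bound needs only fourth moments. Put $\rho=\max_h\delta_h'\Sigma_0\delta_h/\sigma^2$.

**Theorem 2.2.** *Under (C1) and (A0)–(A2),*
$$\mathcal D\le C\big\{(q/N+q/r)^{1/3}+\sqrt{q\rho}\big\}.$$
*Under (C2), the term $\sqrt{q\rho}$ can be replaced by $qL\omega$.*

**Proof.** We use (2.1)–(2.3), which do not require (C3). Expansion of the moments under (C1) gives
$$\mathrm E(a'\zeta)^4\le C|a|^4,\qquad\operatorname{Var}(\zeta'B\zeta)\le C\|B\|_F^2.\tag{2.9}$$
Rio (2009) showed that a standardized sum of $n$ i.i.d. variables with kurtosis $k_4$ can be coupled with $Z$ with mean squared difference at most $Ck_4/n$.

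Given $z$, apply this to $2y'u_h/\sigma$, whose conditional variance is $z'H_hz$, independently for each $h$. The resulting $Z_h$ are independent of one another and of $z$. Also
$$\mathrm E(X_h-2y'u_h/\sigma)^2\le C/N,\qquad\mathrm E\big(\sqrt{z'H_hz}-\sqrt{\bar v_h}\big)^2\le C(1/r+1/N^2).$$
Hence $\mathrm E\max_h(X_h-\sqrt{\bar v_h}Z_h)^2\le C\vartheta$, where $\vartheta=q/N+q/r$. The variable $\sqrt{\bar v_0}Z_0-\max_{h\ge1}(m_h-t_h+\sqrt{\bar v_h}Z_h)$ has density at most $C$. Therefore
$$|1-e(c)-\mathrm Ef(m-t,\bar v)|\le C\inf_{u>0}(u+\vartheta/u^2)\le C\vartheta^{1/3}.$$

It remains to replace $m$ by $\tilde m$. By Lemma A.3, the absolute first derivatives of $f$ in $m$ sum to at most $C$, and the absolute third derivatives to at most $CL$. The first bound gives the cost $C\mathrm E|m-\tilde m|_\infty\le C\sqrt{q\rho}$. Under (C2), replacing the $z_i$ by normal variables one at a time costs at most $CL\sum_i\max_h|(\Gamma_0'\delta_h)_i/\sigma|^3\le CqL\omega$. □

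In HYF, $q$ is fixed, $N,r\to\infty$, and either (C1) holds with $\rho\to0$ or (C2) holds with $\omega\to0$. Their variances and covariances differ from the exact ones by $O(\sigma^2/N)$. Thus Theorem 2.2 contains both cases of their Theorem 2.1.

## 3 Estimation of the misclassification probability

Let $N\ge4$. The approximation $e^*$ involves $\Delta_h$, $a_{hk}=\delta_h'\Sigma_0\delta_k$ and $\theta_h=\operatorname{tr}\Sigma_0\Sigma_h$, apart from terms of relative order $1/N$. Following HYF, we estimate these quantities without bias. Let $\hat\Delta_h,\hat a_{hk},\hat\theta_h$ be the multi-sample $U$-statistics with kernels
$$(x_1^{(0)}-x_1^{(h)})'(x_2^{(0)}-x_2^{(h)}),\qquad\tfrac12(x_1^{(0)}-x_1^{(h)})'\eta\eta'(x_2^{(0)}-x_2^{(k)}),\qquad\tfrac14\{(x_1^{(h)}-x_2^{(h)})'\eta\}^2,$$
where $\eta=x_3^{(0)}-x_4^{(0)}$.

The matrix $(\hat a_{hk})$ need not be positive semidefinite. In place of the ridge correction of HYF, we take a positive semidefinite matrix $(\tilde a_{hk})$ minimizing $\max_{h,k}|\tilde a_{hk}-\hat a_{hk}|$, breaking ties by least Frobenius norm. Let $\hat e(c)$ be defined like $e^*(c)$, using the normal vector with mean $(\hat\Delta_h)$ and covariances
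$$4\tilde a_{hk}+\frac{4\hat\theta_0}{N_0}+\frac{4\hat\theta_h}{N_h}1_{\{h=k\}}.$$

**Theorem 3.1.** *Assume (A0)–(A2) and $N\ge4$. Under (C3),*
$$\mathrm E\sup_c|\hat e(c)-e(c)|\le CL\big(\omega+N^{-1/2}+r^{-1/2}\big),$$
*where $\omega$ can be omitted for normal populations. Under (C1), the left side is at most $\mathcal D+Cq\sqrt L\,(N^{-1/2}+r^{-1/2})$.*

**Proof.** Rescale as before. We may assume $L\le\min\{N,r\}$. Put $\hat v_h=4\hat\theta_h/(N_h\sigma^2)$, and let $\Xi$ be the largest of the errors
$$|\hat\Delta_h-\Delta_h|/\sigma,\qquad|\hat a_{hk}-a_{hk}|/\sigma^2,\qquad|\hat v_h-\bar v_h|.\tag{3.1}$$
We first claim that
$$\sup_c|\hat e(c)-e^*(c)|\le C\beta\,\Xi.\tag{3.2}$$
This is trivial if $\Xi>\min_h\bar v_h/2$. Otherwise $1-\hat e(c)$ is the expectation, given the data, of $f(\hat m-\hat t,\hat v)$. Here $\hat t_h=(\hat\Delta_h-c_h)/\sigma$ and $\hat m\sim\mathcal N(0,4(\tilde a_{hk})/\sigma^2)$. As $(a_{hk})$ is positive semidefinite, $|\tilde a_{hk}-a_{hk}|\le2\sigma^2\Xi$. Lemma A.3 gives
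$$\sum_h|\partial_{m_h}f|\le C,\qquad\sum_h|\partial_{v_h}f|+\sum_{h,k}|\partial_{m_h}\partial_{m_k}f|\le C\beta.$$
Linear interpolation of $t$, $v$ and the covariance matrix now proves (3.2).

Take $s=L$ under (C3) and $s=2$ under (C1). We show that each error in (3.1) has $\|\cdot\|_s$ norm at most
$$C\sqrt s\,(N^{-1/2}+r^{-1/2}).\tag{3.3}$$
Let $\zeta$ stack all the $z_j^{(h)}$. It inherits (C1) or (C3). We use Lemma A.1(i), which for $s=2$ also holds under (C1) by (2.9).

First,
$$\hat\Delta_h-\Delta_h=2\delta_h'(u_0-u_h)+U_0+U_h-2u_0'u_h .$$
Its linear coefficient vector has length at most $C\sigma/\sqrt N$. Its quadratic coefficient matrix has Frobenius norm at most $C\sigma/\sqrt N$ and operator norm at most $C\sigma\kappa$. This gives (3.3) for the first error.

Next let $n=\lfloor N/4\rfloor$, and let $b_{h1},b_{h2}$ be the means of two disjoint groups of $n$ observations from $\Pi_h$. From $2n$ further observations of $\Pi_0$, form $n$ independent differences $\eta_j$, and put $S=(2n)^{-1}\sum_j\eta_j\eta_j'$. Then
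$$(b_{01}-b_{h1})'S(b_{02}-b_{k2})\qquad\text{and}\qquad\tfrac n2(b_{h1}-b_{h2})'S(b_{h1}-b_{h2})$$
are unbiased for $a_{hk}$ and $\theta_h$ under all finitely supported distributions. An estimator with this property that is symmetric within each sample is unique (Halmos (1946)). So averaging over permutations within the samples produces $\hat a_{hk}$ and $\hat\theta_h$. By Minkowski's inequality it suffices to bound the two displayed statistics.

Apart from the factor $n/2$, each is $d_1'Sd_2$ with $(d_1,d_2)$ independent of $S$. Moreover $\Sigma_0^{1/2}d_i=\nu_i+G_i\zeta$, where $|\nu_i|+\|G_i\|_F\le C\sigma$ and $\|G_i\|^2\le C/N$. Consequently
$$\|d_i'\Sigma_0d_j-\mathrm E\,d_i'\Sigma_0d_j\|_s\le C\sigma^2\sqrt{s/r}\qquad(i,j=1,2),$$
and in particular $\|d_i'\Sigma_0d_i\|_s\le C\sigma^2$. Conditionally on $(d_1,d_2)$, the $s$-norm of $d_1'(S-\Sigma_0)d_2$ is at most $C\sqrt{s/N}\,|\Sigma_0^{1/2}d_1||\Sigma_0^{1/2}d_2|$. Since $|\mathrm E\hat v_h-\bar v_h|\le C/N$, (3.3) follows.

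There are at most $3(q+1)^2$ errors in (3.1). Combine (A.1), (3.2) and (3.3), and under (C3) apply Theorem 2.1. □

**Corollary 3.1.** *Under (C3) and (A0)–(A2) with $K$ fixed, suppose that $L(\omega+N^{-1/2}+r^{-1/2})\to0$. Then $\hat e(c)-e(c)\to0$ in probability and $\mathrm E\hat e(c)-e(c)\to0$, both uniformly in $c$.*

For fixed $q$, Theorems 2.2 and 3.1 give the same conclusions in either framework of HYF, without their condition (A4) on the cut-off points.

## 4 Sharpness results

**Theorem 4.1.** *Let $(N,r,q)$ be a sequence as in Corollary 2.1, and put $s_0=\min\{r^{2/3},\sqrt{Nr}\}$.*

*(i) If $(\log q)/s_0\not\to0$, there are normal populations with these parameters, satisfying (A0)–(A2) with $K=2$, for which $\mathcal D\not\to0$.*

*(ii) Suppose that $(\log q)/s_0\to0$, and let $n\to\infty$ be integers with $(\log q)/\sqrt n\not\to0$. There are populations satisfying (C3) and (A0)–(A2) with $K=2$, with $\omega=1/(2\sqrt n)$ and effective rank in $[r,r+1]$, for which $\mathcal D\not\to0$.*

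**Proof.** We pass to subsequences freely and take all $N_h=N$. Letting $c_h\to-\infty$ deletes class $h$, so we may use any $q_1\le q$ of the competing classes. Write $\ell=\log q_1$, and let $\varepsilon>0$ be a small constant.

In each example, the normal approximants of $m_h+X_h$, $h\ge1$, are i.i.d. $\mathcal N(0,b)$ for some $b\in[2,7]$. We take all $t_h=t=\sqrt{2b\ell}$. Since $\ell\to\infty$, their maximum is $t+o_p(1)$, and so $e^*\to1/2$.

*Part (i) when $\sqrt{Nr}=O(r^{2/3})$.* Take equal means and $\Sigma_h=I_r$, and choose $q_1$ with $\kappa\ell\to\varepsilon$. Use the notation of Step 1. The matrix $A$ has eigenvalues $-\kappa$ and $\kappa/(N-1)$, with multiplicities $r$ and $(N-1)r$. Thus $\operatorname{tr}A=0$ and $\operatorname{tr}A^3\le0$. The vector $a$ lies in the first eigenspace, and $|a|^2=4|y|^2/r=4+O_p(r^{-1/2})$. For $\theta\to\infty$ with $\theta^2=O(s_0)$,
$$\log\mathrm E[e^{\theta X_h}\mid z]=\frac{\theta^2|a|^2}{2(1+2\kappa\theta)}-\frac12\log\det(I-2\theta A)\le\frac{\theta^2\bar v_1}2-4\kappa\theta^3+o_p(\theta).\tag{4.1}$$
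The left side does not depend on $h$. The conditional Chernoff bound with $\theta=\sqrt{2\ell/b}$ and $b=\bar v_1$ gives
$$\max_{1\le h\le q_1}X_h\le t-8\varepsilon/b+o_p(1).$$
By Lemma A.2(i), $X_0/\sqrt{\bar v_0}$ is asymptotically standard normal. Hence (2.1) gives $\limsup e<1/2$.

*Part (i) when $\sqrt{Nr}/r^{2/3}\to\infty$.* Choose $q_1$ with $\ell/r^{2/3}\to\varepsilon$, so that $\kappa\ell\to0$. Take equal means and $\Sigma_0=I_r$. Let $\Sigma_1,\Sigma_2,\dots$ be independent, uniformly distributed orthogonal projections of rank $r/2$. Then $b=2+1/(N-1)\to2$, and $e^*$ does not depend on the projections. By (2.5) and the bound on $\Pr(\mathcal E^c)$, uniformly in the projections,
$$1-e=\Pr\Big(\max_{1\le h\le q_1}\sqrt{v_h}Z_h-t<\sqrt{v_0}Z_0\Big)+o(1).$$

Now average over the projections. We have $v_h=2(1+T_h)|y|^2/r+1/(N-1)$, where the $T_h$ are i.i.d. and independent of $y$. Their density is $c_r(1-u^2)^{r/4-1}$ on $(-1,1)$, with $c_r\asymp\sqrt r$.

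Put $a=\ell/(4r)$. Then $a\to0$ and $a\sqrt r\to\infty$, so integration over $[a,2a]$ gives $\Pr(T_h\ge a)\ge e^{-2ra^2}$ for large $r$. As $ra^2=o(\ell)$, with probability tending to one at least $\frac12e^{\ell-2ra^2}$ classes have $T_h\ge a$. Each of these has $v_h\ge b+2a-O_p(r^{-1/2})$, with a common error term. Therefore
$$\max_{1\le h\le q_1}\sqrt{v_h}Z_h\ge t\Big(1+\frac ab-\frac{ra^2}\ell\Big)-o_p(1)=t+\frac{\varepsilon^{3/2}}8-o_p(1).$$
Since $v_0\to4$ in probability, the average of $e$ has lower limit greater than $1/2$. The same then holds for some deterministic choice of projections.

*Part (ii).* Take $\Gamma_0=\operatorname{diag}(I_r,\eta I_{nq})$ with a scalar $\eta>0$, and $\Gamma_h=\operatorname{diag}(I_r,O)$ for $h\ge1$. The first $r$ latent coordinates are normal. The others equal $1/2$ or $-2$ with probabilities $4/5$ and $1/5$, and we divide them into $q$ blocks of length $n$. Let $\delta_h$ equal $-\sigma/(2\eta\sqrt n)$ on block $h$ and zero elsewhere.

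Then $\omega=1/(2\sqrt n)$, and $m_h$ is the standardized sum of $z$ over block $h$. For small $\eta$ the assumptions hold, and the effective rank $r+nq\eta^4$ lies in $[r,r+1]$. As $\eta\to0$, the $X_h$ converge to those of the first example, independent of $m$. Their laws are continuous, so by choosing $\eta$ small enough at each stage we may compute with this limit.

Choose $q_1$ with $\ell/\sqrt n\to\varepsilon$, and put $b=\bar v_1+1$ and $\theta=\sqrt{2\ell/b}$. The two-point law has third moment $-3/2$, so
$$\log\mathrm Ee^{\theta m_h}=\theta^2/2-\theta^3/(4\sqrt n)+O(\theta^4/n).$$
With (4.1), the Chernoff bound gives $\max_h(m_h+X_h)\le t-\varepsilon/(2b)+o_p(1)$. Again $\limsup e<1/2$. □

## 5 Concluding remarks

Under (A0)–(A2) and sub-Gaussian coordinates, the normal approximation of HYF remains valid for exponentially many classes. The examples identify three separate obstacles. These are the skewness of the squared distances, the fluctuation of their conditional variances across classes, and the nonnormality of $x$ along the mean differences.

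Our sharpness statement concerns the range of $q$ in Theorem 2.1. We have not proved a matching lower bound on $\mathcal D$ inside that range. The ranges in Theorems 2.2 and 3.1 are narrower, and we do not claim that they are optimal.

## Appendix

In Lemmas A.1 and A.2, $\zeta$ is a standardized vector satisfying (C3). The $i$-th row of a matrix $M$ is written $M_i$. We also use
$$\Big\|\max_{i\le n}|Y_i|\Big\|_s\le n^{1/s}\max_{i\le n}\|Y_i\|_s.\tag{A.1}$$

**Lemma A.1.** *For $s,k\ge2$:*

*(i) $\|a'\zeta\|_s\le C\sqrt s|a|$ and $\|\zeta'B\zeta-\operatorname{tr}B\|_s\le C(\sqrt s\|B\|_F+s\|B\|)$.*

*(ii) $\big\||M\zeta|_k\big\|_s\le C\{\sqrt k(\sum_i|M_i|^k)^{1/k}+\sqrt s\|M\|\}$.*

*(iii) $\mathrm E\exp(\lambda|M\zeta|_\infty^2)\le1+C\lambda\|M\|_F^2$ if $\lambda\ge0$ and $\lambda\max_i|M_i|^2\le1/C$.*

**Proof.** Part (i) consists of the sub-Gaussian moment bound and the Hanson–Wright inequality (Rudelson and Vershynin (2013)). For normal $\zeta$, (ii) follows from Gaussian concentration and $\mathrm E|M\zeta|_k\le(\sum_i\mathrm E|M_i\zeta|^k)^{1/k}$. Symmetrization and the contraction principle (Ledoux and Talagrand (1991), Lemmas 6.3 and 4.6) bound the $s$-norm of any norm of $M\zeta$ by $C$ times its normal counterpart. For (iii), sum the inequalities $\mathrm Ee^{\lambda(M_i\zeta)^2}-1\le C\lambda|M_i|^2$ over $i$. □

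Part (i) of the next lemma uses the monotonicity argument of Shao and Zhang (2019) and Zhang (2022). Part (ii) combines a Stein identity with exponential weights, an idea found in Raič (2007) and Chen et al. (2013). Put $G(t)=\mathrm E(Z-t)_+$.

**Lemma A.2.** *Let $X=a'\zeta+\zeta'A\zeta$ have variance one, where $A$ is symmetric with zero diagonal.*

*(i) $\sup_t|\Pr(X\le t)-\Phi(t)|\le C(|a|_4^2+\|A\|)$.*

*(ii) If $\max\{|a|_3^3,|a|_\infty^2,\|A\|\}\le\tau$ and $\tau L\le1/C$, then for all real $t$,*
$$G(t+C\tau L)-C\tau e^{-L}\le\mathrm E(X-t)_+\le G(t-C\tau L)+C\tau e^{-L}.$$

**Proof.** Put $b=a+2A\zeta$, $\tilde b=a+A\zeta$ and $T=\tilde b'b$. Then $X=\sum_i\tilde b_i\zeta_i$, and none of $b_i$, $\tilde b_i$ and $X^{(i)}=X-b_i\zeta_i$ involves $\zeta_i$. Since $|a|^2+2\|A\|_F^2=1$, Lemma A.1 gives
$$\|T-1\|_s\le C(\sqrt s\|A\|+s\|A\|^2).\tag{A.2}$$

(i) Let $\nu_i=\zeta_i-\zeta_i^*$, where $\zeta^*$ is an independent copy of $\zeta$. Let $\psi$ be the bounded solution of $\psi'(x)-x\psi(x)=1_{\{x\le t\}}-\Phi(t)$. Then $|\psi'|\le1$, and $x\psi(x)$ is nondecreasing and bounded by one in absolute value (Chen et al. (2011), Lemma 2.3). Exchanging $\zeta_i$ and $\zeta_i^*$ gives
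$$\mathrm EX\psi(X)=\frac12\sum_i\mathrm E\Big[\tilde b_i\nu_i\int_{-b_i\nu_i}^0\psi'(X+u)\,du\Big].$$
Up to a constant, $\psi'$ is the difference of two nondecreasing functions $g$ with $|g|\le1$. For each of them,
$$\Big|\int_{-b_i\nu_i}^0\{g(X+u)-g(X)\}\,du\Big|\le b_i\nu_i\{g(X)-g(X-b_i\nu_i)\}.$$
After multiplication by $|\tilde b_i\nu_i|$, the right side has expectation $2\mathrm E[|\tilde b_i\nu_i|b_i\nu_ig(X)]$, by the same exchange. Hence
$$|\Pr(X\le t)-\Phi(t)|\le\mathrm E|T-1|+\mathrm E\Big|\sum_i\tilde b_ib_i(\nu_i^2/2-1)\Big|+2\mathrm E\Big|\sum_i|\tilde b_i|b_i|\nu_i|\nu_i\Big|.$$

Both sums have the form $\sum_iY_i\eta_i$, where $\eta_i$ is a centered function of $(\zeta_i,\zeta_i^*)$ and $Y_i$ does not involve this pair. Let $Y_i^j$ be $Y_i$ with $\zeta_j$ set to zero. For $i\ne j$,
$$\mathrm E[Y_iY_j\eta_i\eta_j]=\mathrm E[(Y_i-Y_i^j)(Y_j-Y_j^i)\eta_i\eta_j],\qquad\|Y_i-Y_i^j\|_4\le C|A_{ij}|(|a_i|+|A_i|).$$
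So each sum has second moment at most
$$C\sum_i(a_i^4+|A_i|^4)+C\sum_{i,j}A_{ij}^2(a_i^2+|A_i|^2)\le C(|a|_4^4+\|A\|^2).$$
With (A.2), this proves (i).

(ii) Let $\theta_1=(C_1\tau)^{-1/2}$ with $C_1$ large. By the hypothesis on $\tau L$, we may assume $\theta_1^2\ge8L$. Fix $\theta\in[0,\theta_1]$, and put $s=2+\theta^2$ and $M(\theta)=\mathrm Ee^{\theta X}$.

We have $M(\theta)\ge1$, and Lemma A.1(i) implies $M(2\theta)\le e^{C\theta^2}$. Interpolation between the first and second moments gives $\|e^{\theta X}/M(\theta)\|_{s/(s-1)}\le M(2\theta)^{1/s}\le C$. By Hölder's inequality,
$$\mathrm E[|Y|e^{\theta X}]\le C\|Y\|_sM(\theta)\quad\text{for every }Y.\tag{A.3}$$

Suppose that $\psi'$ is absolutely continuous, $|\psi'(x)|\le B_1e^{\theta x}$ and $|\psi''(x)|\le B_2e^{\theta x}$. Let $\mathrm E_i$ denote integration over $\zeta_i$. Taylor expansion around $X^{(i)}$, followed by Jensen's inequality, gives
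$$|\mathrm E_i[\zeta_i\psi(X)]-b_i\mathrm E_i\psi'(X)|\le CB_2b_i^2e^{C\theta^2b_i^2}e^{\theta X^{(i)}}\le CB_2b_i^2e^{C\theta^2b_i^2}\mathrm E_ie^{\theta X}.$$
Multiplying by $\tilde b_i$ and summing, we get
$$|\mathrm E[X\psi(X)-T\psi'(X)]|\le CB_2\mathrm E[\Lambda e^{\theta X}],\qquad\Lambda=(|a|_3^3+|A\zeta|_3^3)e^{C\theta^2|A\zeta|_\infty^2},$$
where we used $\theta^2|a|_\infty^2\le1$. Since $\sum_i|A_i|^3\le\tau$ and $s\tau$ is small, Lemma A.1(ii) and (iii) give
$$\|\Lambda\|_s\le C(\tau+s^{3/2}\tau^3)(1+Cs^2)^{1/(2s)}\le C\tau.$$
Together with (A.2) and (A.3), this yields
$$|\mathrm E[X\psi(X)-\psi'(X)]|\le C\tau\{(1+\theta)B_1+B_2\}M(\theta).\tag{A.4}$$
Taking $\psi(x)=e^{\theta x}$ and integrating in $\theta$, we obtain
$$\log M(\theta)=\theta^2/2+O(\tau(1+\theta)^3).\tag{A.5}$$

Now let $w(u)=u_+e^{-\theta u}$ and $\gamma=\mathrm Ew(Z)=e^{\theta^2/2}G(\theta)\asymp(1+\theta)^{-2}$. The function
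$$g(u)=e^{u^2/2}\int_u^\infty(w(x)-\gamma)e^{-x^2/2}\,dx$$
solves $ug-g'=w-\gamma$, and it satisfies
$$|g|\le C(1+\theta)^{-2},\qquad|g'|\le C(1+\theta)^{-1},\qquad|g''|\le2.$$
Indeed, $w$ is 1-Lipschitz, so $|g|,|g''|\le2$ and $|g'|\le\min\{1,2\sup|w-\gamma|\}$ (Chen et al. (2011), Lemma 2.4). For $\theta\ge1$ we also have $\sup w\le1/\theta$, and the formula gives $|g|\le\int w+C\gamma\le C\theta^{-2}$.

Apply (A.4) to $\psi(x)=e^{\theta(x-\theta)}g(x-\theta)$, for which $x\psi-\psi'=(x-\theta)_+-\gamma e^{\theta x-\theta^2}$. The result is
$$|\mathrm E(X-\theta)_+-\gamma e^{-\theta^2}M(\theta)|\le C\tau e^{-\theta^2}M(\theta).$$
As $\tau/\gamma$ is small, (A.5) gives
$$\mathrm E(X-\theta)_+=G(\theta)\exp\{O(\tau(1+\theta)^3)\}\qquad(0\le\theta\le\theta_1).\tag{A.6}$$

The assertion follows by considering four ranges of $t$.

- For $0\le t\le2\sqrt L$, the exponent in (A.6) is $O(\tau L(1+t))$. It is absorbed by a shift $C\tau L$, because $-(\log G)'(u)\ge(2+u)/C$ for $u\ge-1$.
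- For $2\sqrt L\le t\le\theta_1$, (A.6) gives $|\mathrm E(X-t)_+-G(t)|\le C\tau e^{-t^2/4}\le C\tau e^{-L}$.
- For $t\ge\theta_1$, both $\mathrm E(X-t)_+$ and $G(t)$ are at most $Ce^{-\theta_1^2/4}\le C\tau e^{-L}$, by monotonicity.
- For $t<0$, we have $\mathrm E(X-t)_+-G(t)=\mathrm E(-X-|t|)_+-G(|t|)$. This is $O(\tau)$, by (A.6) and the preceding case applied to $-X$. It is absorbed by the shift, because $-G'\ge\Phi(-1)$ on $(-\infty,1]$. □

The last lemma refines, for the function (2.3), the derivative bounds for normal probabilities in Anderson et al. (1998) and Fang and Koike (2021). The common variable $Z_0$ supplies the extra factor $1/\beta$.

**Lemma A.3.** *For $n=1,2,3$ there are nonnegative functions $w_{k_1\dots k_n}$ on $\mathbb R^{2q+1}$ such that, for all $\xi$ and $u$,*
$$|\partial_{k_1\dots k_n}F(\xi)|\le\frac{w_{k_1\dots k_n}(\xi)}\beta,\qquad\sum_{k_1,\dots,k_n}w_{k_1\dots k_n}(\xi)\le C,\qquad w_{k_1\dots k_n}(\xi+u)\le e^{C|u|_\infty}w_{k_1\dots k_n}(\xi).$$

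**Proof.** For real $y$ and $v$, put $x=y/\sqrt{\chi(v)}$ and
$$\psi(y,v)=-\log\Phi(x)+\frac{e^{-L}}{1+e^{\beta y}},\qquad D=-\partial_y\psi>0.$$
We claim that
$$|\partial_y\log\psi|+|\partial_y\log D|\le C\beta,\qquad|\partial_v\log\psi|+|\partial_v\log D|\le C\beta^2,\tag{A.7}$$
$$|\partial_y^i\partial_v^j\Phi(x)|\le C\beta^{i+2j-1}D\,(1+\psi)^3\,\Phi(x)\qquad(1\le i+j\le3).\tag{A.8}$$
The logistic term in $\psi$ and its derivative have logarithmic derivatives bounded by $\beta$. The left side of (A.8) is at most $C(1+|x|)^{i+2j-1}\phi(x)$. With $R=\phi/\Phi$, both claims follow from these facts.

- For $x<0$: $-\log\Phi\asymp1+x^2$, $R\asymp1+|x|$ and $|R'|\le1$.
- For $0\le x\le C_1\beta$: $R\le C(1+x)(-\log\Phi)$, $|R'|\le C(1+x)R$ and $1+x\le C\beta$.
- For $x>C_1\beta$, with $C_1$ large: $(1+x)^5\phi(x)\le Ce^{-L-\beta y}$, so the logistic term dominates.

Write $\psi_h=\psi(s-m_h,v_h)$, define $D_h$ and $x_h$ likewise, and put $\Psi=\sum_{h\ge1}\psi_h$. Then
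$$f(m,v)=\int\phi_0(s)\prod_{h\ge1}\Phi(x_h)\,ds,$$
where $\phi_0$ is the $\mathcal N(0,\chi(v_0))$ density. The product is at most $e^{1-\Psi}$, because $qe^{-L}\le1$. The density $\phi_0$ and its first three $v_0$-derivatives are bounded by $C$, both uniformly and in $L^1$.

A derivative of $F$ involving only $v_0$ is therefore at most $C/\beta^2$, and we give it a constant weight. Any other derivative involves distinct classes $h_1,\dots,h_j\ge1$, with $1\le j\le3$. By (A.8) and the scaling in (2.3), each of these classes contributes a factor $C\beta^{-1}D_h(1+\Psi)^3$. Use $D_h\le C\beta\psi_h$ for all but the first. The derivative is then bounded by $w/\beta$, where
$$w=C\int\frac{D_{h_1}\psi_{h_2}\cdots\psi_{h_j}}{(1+\Psi)^{j+1}}\,ds.$$
Each tuple $(h_1,\dots,h_j)$ arises from a bounded number of derivatives, and $\sum_hD_h=-\partial_s\Psi$. Hence these weights sum to at most
$$C\int\frac{-\partial_s\Psi}{(1+\Psi)^2}\,ds\le C.$$
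By (A.7), replacing $\xi$ by $\xi+u$ changes each of $D_h$, $\psi_h$ and $1+\Psi$ by a factor between $e^{-C|u|_\infty}$ and $e^{C|u|_\infty}$. This proves the last property. □
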